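# How Many Virtual Lanes Do Throughput-Optimal Tree-Flow Collectives Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

ForestColl attains optimal allgather throughput on every Eulerian topology, but its routes are constrained only by link bandwidths. On a lossless fabric, such routes can deadlock. We ask how many virtual lanes an optimal tree-flow schedule needs to have an acyclic channel dependency graph, for one collective on $N$ compute nodes that always accept arriving data.

On bidirectional topologies whose switches only forward, one lane suffices. Optimal allgather, reduce-scatter and allreduce can each be routed by up\*/down\* routing, and the first two need no more trees than ForestColl uses. On directed Eulerian topologies with such switches, optimal allgather needs exactly two lanes in the worst case, and $\Theta(\log N)$ lanes if routes cannot change lanes. In-network aggregation is far more expensive: we construct bidirectional topologies on which every optimal reduce-then-broadcast allreduce needs $\Omega(N/\log N)$ lanes.

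## 1 Introduction

Accelerator clusters commonly use lossless fabrics, where a packet holds its buffer until the next buffer is free. A cycle of such waits stops the fabric. The standard remedies are to forbid some turns, which costs throughput, or to divide each link's buffer into *virtual lanes*, of which hardware offers few.

Zhao et al. [1] showed that allgather can meet its cut bound on any Eulerian topology. Their generator, ForestColl, replaces switches by logical links and then packs spanning trees. Each logical link stands for a route through the switches, and **nothing prevents these routes from waiting on one another in a cycle.**

For example, join five switches in a bidirectional ring of bandwidth 8, and attach one GPU to each with bandwidth 4. Pass every shard around the logical ring $i\to i+2 \pmod 5$. This schedule is throughput-optimal, has one tree per GPU, and uses only shortest paths. Yet each clockwise link waits on the next.

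For general traffic, avoiding such cycles in one lane costs throughput. A collective has more freedom, because it can choose which GPUs talk to each other. We determine how far this freedom lets the guarantee of [1] be strengthened:

1. **Bidirectional fabrics:** With forwarding switches, deadlock freedom costs no throughput and no extra lane. For allgather and reduce-scatter, it is enough to prune the bandwidths before running ForestColl, with any fixed number of trees per root (Theorem 5). One lane also suffices for optimal allreduce (Theorem 6).
2. **Directed fabrics:** On Eulerian topologies with forwarding switches, two lanes suffice for optimal allgather, while one lane may allow no throughput at all. If each route must stay in one lane, the worst-case requirement lies between $\log_2N$ and $3\log_2N$ (Theorems 7 and 8).
3. **In-network aggregation:** If switches can add and copy data, optimal reduce-then-broadcast allreduce can require $\Omega(N/\log N)$ lanes. This holds even on bidirectional fabrics with free lane changes (Theorem 9).

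## 2 Background & Related Work

**Optimal Schedules:** ForestColl builds on edge splitting [10] and arborescence packing. Yang [2] gives much faster generators and characterizes optimal allreduce on bidirectional networks, including those with aggregating switches. Ballan and Cohen [3] approximate optimal allreduce by multiplicative weights. These models constrain link loads but not buffer dependencies. Our upper bounds reach the same optimal rates under the additional constraint.

**Deadlock Avoidance:** We use the acyclicity criterion of Dally and Seitz [4]. Up\*/down\* routing [5] meets it in one lane on every bidirectional network, and layered schemes [6, 7] meet it by giving each route a fixed lane. Neither approach guarantees optimal throughput. Mendlovic and Matias [8] characterize the directed networks in which one lane can connect all pairs. They also recall a result of Bermond and Syska that two lanes always can. Those results concern reachability, whereas Theorem 7 preserves the full allgather rate.

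Classical lower bounds, such as that of Cypher and Gravano [9], require shortest paths between all pairs. Ours let the schedule choose both the pairs and the paths. We know of no earlier work on the number of lanes needed by throughput-optimal collectives on general topologies.

**Techniques We Borrow:** Our uncrossing argument is standard in network design [11]. Mapping nodes into a tree is familiar from multiflow duality [12], and the proof of Theorem 6 is close in spirit to Mehlhorn's analysis of minimum spanning trees in distance networks [13]. Centroid decompositions were used to orient trees in [14]. The antichain argument in Theorem 8 comes from arc colouring [15]. Theorem 9 uses an exact-cover gadget of the kind found in Steiner tree reductions [16].

## 3 Overview

**Technical Challenge:** Edge splitting preserves cuts one switch at a time, but a dependency cycle may involve many switches. Removing a cycle afterward changes the endpoints of routes, which can destroy optimality.

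**Approach:** We remove spare bandwidth first. In a minimal topology, every cycle of switches crosses a cut with no slack, and no route can afford to cross such a cut twice. These cuts can be arranged as a tree. Every route must follow a simple path in that tree, which rules out cyclic waiting with one or two lanes.

**Limitations:** We treat one collective whose trees all run concurrently. The lower bounds concern the acyclicity criterion, so they do not cover schemes that drain the fabric between phases or drop packets. They apply at the optimal rate (for fixed lanes, also within an inverse polynomial of it), and do not show a constant-factor loss for every fixed number of lanes. In the directed case we may use more trees than ForestColl. We report no experiments.

## 4 Deadlock Freedom for Collectives

A *topology* is a strongly connected digraph $G=(V_c\cup V_s,E)$ with positive integer bandwidths $b_e$ and no loops or parallel links. It has $N=|V_c|\ge2$ compute nodes and a set $V_s$ of switches. Write $V=V_c\cup V_s$. As in [1], $G$ is *Eulerian*: every node has equal ingress and egress bandwidth. It is *bidirectional* if every link has a reverse link of the same bandwidth. Switches only forward, except in §6.2.

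**Schedules:** A *route* is a directed walk between two distinct compute nodes whose interior nodes are switches. A *routed tree* is a spanning tree on $V_c$ with a route for each edge. An allgather schedule of *rate* $x$ is a finite set of positively weighted routed out-trees, with total weight $x$ at each root. The load on a link is the total weight of the hops that use it, and must not exceed its bandwidth. A *$k$-tree schedule* has $k$ trees of weight $x/k$ per root.

Reduce-scatter uses in-trees instead. An allreduce schedule consists of weighted pairs of an in-tree and an out-tree with a common root. Its rate is the total weight of the pairs.

**Lanes:** With $L$ lanes, a *channel* is a link together with a lane in $\{1,\dots,L\}$. Lanes share the link's bandwidth. Every hop is assigned a channel on its link, and the *dependency graph* has an arc from each hop's channel to that of the next hop on the route. Compute nodes always accept data, so dependencies stop there. A schedule is *deadlock-free* if some assignment makes this graph acyclic. The lanes are *static* if each route uses only one of them.

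**Up\*/Down\* Routing:** In a bidirectional topology, an *up\*/down\* order* is a linear order on $V_s$ in which every switch, except the first in its component of $G[V_s]$, has an earlier neighbour. A route is *legal* if it has no three consecutive switches whose middle one is later than the other two.

All legal routes together are deadlock-free in one lane [5]. To see this, put the compute nodes last and call a link *up* if its head precedes its tail. List the up links by decreasing tail, then the other links by increasing tail. Every legal route advances in this list. Moreover, two compute nodes joined by a route are also joined by a legal one, through the first switch of the relevant component. Other traffic can therefore share the lane without creating a cycle.

**Cuts:** Let $n(X)=|X\cap V_c|$. For $z:E\to\mathbb R_{\ge0}$, let $z^-(X)$ be the total of $z$ on the links entering $X$. We call $z$ *$x$-feasible* if it is a circulation and

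$$f(X):=z^-(X)+x\,n(X)\ \ge\ Nx\qquad\text{whenever } n(X)\ge1. \tag{$\star$}$$

Each tree rooted outside $X$ must enter $X$, so this inequality is necessary for rate $x$ under capacities $z$. A set $X$ with $n(X)\ge1$ is *tight* if equality holds. A link *crosses* $X$ if exactly one of its ends is in $X$.

**Theorem 1 (Zhao et al. [1, Appendices E and F]).** *Let $k$ be a positive integer and let $z$ be integral and $k$-feasible. Then $k$ routed out-trees per root, using each link $e$ at most $z_e$ times in total, can be computed in polynomial time. Identical trees are listed with multiplicities.*

By scaling, the optimal allgather rate $x^*$ is the largest $x$ for which $b$ is $x$-feasible.

## 5 Algorithm Design

> **Problem Definition**
>
> **Input:** A topology $G$.
>
> **Output:** A throughput-optimal schedule and a lane assignment with an acyclic dependency graph.

This section gives the constructions. All proofs are in Appendix A.

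### 5.1 Tight Cuts

Fix an $x$-feasible $z$.

**Lemma 2.** *In an allgather schedule of rate $x$ with loads at most $z$, every route crosses every tight set at most once.*

There may be many tight sets, but a nested subfamily is enough. A family is *laminar* if any two members are disjoint or nested.

**Lemma 3.** *There is a laminar family $\mathcal L$ of tight sets, with $V\in\mathcal L$, such that every switch-to-switch link that crosses a tight set crosses a member of $\mathcal L$. For rational data, it is computable in polynomial time.*

### 5.2 Switch Ordering

A laminar family defines a tree. The next lemma turns progress along a tree into an up\*/down\* order. A *metric tree* is a finite tree whose edges are segments of positive length.

**Lemma 4.** *Let $G$ be bidirectional, let $\mathcal P$ be a set of routes, and let $\varphi$ map the switches to points of a metric tree. Suppose that whenever $u,v,w$ are consecutive switches on a route in $\mathcal P$, the point $\varphi(v)$ lies strictly inside the path from $\varphi(u)$ to $\varphi(w)$. Then some up\*/down\* order makes all of $\mathcal P$ legal. It can be computed in polynomial time from $G$ and $\mathcal P$ alone.*

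### 5.3 Bandwidth Pruning

**Algorithm 1: Prune, Then Split**

*Input:* A bidirectional $G$, an integer $k$, and a rational rate $x$ attained by some $k$-tree schedule.

1. Set $z_e=\lfloor kb_e/x\rfloor$ for every link.
2. For each pair $u,v$ of adjacent switches in turn:
   - Let $\sigma$ be the minimum of $z^-(X)+k\,n(X)-Nk$ over sets $X$ that have $n(X)\ge1$ and contain exactly one of $u,v$.
   - Subtract $\min(\sigma,z_{uv})$ from both $z_{uv}$ and $z_{vu}$.
3. Apply Theorem 1 to $(z,k)$ and give each tree weight $x/k$.
4. Order the switches by Lemma 4.

Each $\sigma$ takes $2N$ maxflows. Add a source $s$ with a link of capacity $k$ to every compute node. For each $t\in V_c$, compute the maxflows from $\{s,v\}$ to $\{u,t\}$ and from $\{s,u\}$ to $\{v,t\}$. The least value is $Nk+\sigma$.

**Theorem 5.** *If a bidirectional topology has a $k$-tree allgather schedule of rational rate $x$, then Algorithm 1 finds, in polynomial time, such a schedule whose routes are all legal for one up\*/down\* order. Its reversal is a reduce-scatter schedule that is legal for the same order.*

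In particular, one lane supports both $x^*$ with ForestColl's value of $k$ and every fixed-$k$ optimum of [1, §5.5]. The proof applies to any trees that fit the pruned capacities, so step 3 may use a different generator.

### 5.4 Allreduce

Reduce-scatter followed by allgather is not always an optimal allreduce [2, 3]. The true optimum needs a separate argument, in which link prices supply the tree.

**Theorem 6.** *Every bidirectional topology with forwarding switches has a maximum-rate allreduce schedule whose routes are all legal for one up\*/down\* order.*

### 5.5 Directed Topologies

Without reverse links, we prune whole cycles. We choose an $x^*$-feasible $z\le b$ that minimizes $\sum_e z_e$, and run ForestColl on it. A route starts in lane 1 and moves to lane 2 when it first enters a member of $\mathcal L$.

**Theorem 7.** *Every Eulerian topology has an allgather schedule of rate $x^*$ that is deadlock-free in each of two ways:*

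*(a) with two lanes, where each route changes lane at most once;*

*(b) with $3\lfloor\log_2N\rfloor$ static lanes.*

*The schedule and both assignments are computable in polynomial time. The same holds for reduce-scatter.*

## 6 Lower Bounds

### 6.1 Directed Topologies

**Setup:** The topology $G_N$ has compute nodes $1,\dots,N$. A *junction* is a pair of new switches joined by a directed link of bandwidth 2. Node $i$ has a *corridor* of $R=2(N-1)^2$ junctions, at positions $1,\dots,R$. For each ordered pair $(j,l)$ of compute nodes other than $i$, with $j=l$ allowed, two of these junctions are labelled $(j,l)$.

For each $i\ne j$, we add a directed path $P_{ij}$ from $i$ to $j$, called a *wire*. It first traverses the junctions of corridor $i$ labelled $(j,\cdot)$, in increasing position. It then traverses the junctions of corridor $j$ labelled $(\cdot,i)$, in decreasing position. Its remaining links are private and have bandwidth 1.

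Every junction lies on exactly two wires, so $G_N$ is Eulerian. Sending each shard directly along the wires gives rate 1. This is optimal, because each compute node has ingress bandwidth $N-1$.

**Theorem 8.** *Let $N\ge2$.*

*(a) Some Eulerian topology with $N$ compute nodes has no allgather schedule of positive rate that is deadlock-free in one lane.*

*(b) If an allgather schedule on $G_N$ has rate at least $1-1/(2N^4)$ and is deadlock-free with $L$ static lanes, then $\binom{L}{\lfloor L/2\rfloor}\ge N$. In particular, $L>\log_2N$.*

Thus Theorem 7(a) is tight, and Theorem 7(b) is tight within a factor of three.

### 6.2 In-Network Aggregation

Now let every switch add and copy data. A *placed tree* is a rooted tree whose vertices are mapped to nodes of $G$ and whose edges are mapped to corresponding links. Every compute node hosts at least one vertex, and a node may host several. A *reduce-then-broadcast* schedule consists of weighted pairs of a placed in-tree and a placed out-tree whose roots are at the same node. On bidirectional topologies, these schedules attain the optimum among all schedules that add and copy independent slices of the data [2, Theorem 4.3].

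Every tree edge may choose its lane freely. We count a dependency only when one edge enters a vertex placed at a switch and another edge leaves that vertex. Any further dependencies in an implementation can only increase the number of lanes needed.

**Setup:** Given $L\ge1$, put $m=6L$, $M=2m$, $g=2m^2$ and $s=\lceil\log_2g\rceil$. Choose $g$ distinct $s$-bit strings, called *types*. Each type $i$ has a permutation $\pi_i$ of $\{1,\dots,M\}$, chosen in the proof. All links below are bidirectional.

For $r=1,\dots,M$, join two switches $a_r,a'_r$ by a *junction link* of bandwidth $g$. For each type $i$, add switches $p_{i,0},\dots,p_{i,M}$ and links of bandwidth 1 that complete the path

$$Q_i:\quad p_{i,0},\ a_{\pi_i(1)},\ a'_{\pi_i(1)},\ p_{i,1},\ \dots,\ a_{\pi_i(M)},\ a'_{\pi_i(M)},\ p_{i,M}.$$

There are three kinds of compute nodes:

- Each $a_r$ and each $a'_r$ has a private compute node, attached with bandwidth $g$.
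- For $0\le t\le M$, node $c_t$ has a unit link to $p_{i,t}$ for every type $i$.
- For $1\le t\le M$, $1\le j\le s$ and $\beta\in\{0,1\}$, node $c_{t,j,\beta}$ has one unit link for every type $i$. It goes to $p_{i,t-1}$ if $i_j=\beta$, and to $p_{i,t}$ otherwise.

Thus $N=(2s+3)M+1=O(L\log L)$. The compute nodes force every tree of an optimal schedule to follow a single $Q_i$. The permutations make these paths disagree about the order of the junctions.

**Theorem 9.** *For every $L\ge1$, there is a bidirectional topology with aggregating switches and $N=O(L\log L)$ compute nodes on which no maximum-rate reduce-then-broadcast schedule is deadlock-free with $L$ lanes.*

## 7 Concluding Remarks

With forwarding switches, ForestColl's optimal rate can be made deadlock-free with one lane on bidirectional fabrics and two on directed Eulerian ones. No constant number of lanes suffices on directed fabrics with static lanes, or for optimal reduce-then-broadcast allreduce with aggregating switches.

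Two questions remain open. Can Theorem 7(a) keep a prescribed number of trees per root? Do constantly many static lanes always give a constant fraction of $x^*$?

## References

[1] L. Zhao, S. Maleki, Y. Wang, Z. Wang, Z. Yang, H. Pourreza, A. Krishnamurthy. ForestColl: Throughput-optimal collective communications on heterogeneous network fabrics. arXiv:2402.06787.

[2] R. Yang. A theory of collective communications. arXiv:2612.45381.

[3] N. Ballan, R. Cohen. DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing. arXiv:2610.15704.

[4] W. J. Dally, C. L. Seitz. Deadlock-free message routing in multiprocessor interconnection networks. *IEEE Trans. Computers*, 1987.

[5] M. D. Schroeder et al. Autonet: A high-speed, self-configuring local area network using point-to-point links. *IEEE JSAC*, 1991.

[6] T. Skeie, O. Lysne, I. Theiss. Layered shortest path (LASH) routing in irregular system area networks. *IPDPS*, 2002.

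[7] J. Domke, T. Hoefler, W. E. Nagel. Deadlock-free oblivious routing for arbitrary topologies. *IPDPS*, 2011.

[8] U. Mendlovic, Y. Matias. Existence of deadlock-free routing for arbitrary networks. arXiv:2503.04583.

[9] R. Cypher, L. Gravano. Requirements for deadlock-free, adaptive packet routing. *PODC*, 1992.

[10] J. Bang-Jensen, A. Frank, B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 1995.

[11] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 2001.

[12] H. Hirai. Tight spans of distances and the dual fractionality of undirected multiflow problems. *J. Combin. Theory B*, 2009.

[13] K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Inform. Process. Lett.*, 1988.

[14] A. Medvedovsky, V. Bafna, U. Zwick, R. Sharan. An algorithm for orienting graphs based on cause-effect pairs and its applications to orienting protein networks. *WABI*, 2008.

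[15] S. Poljak, V. Rödl. On the arc-chromatic number of a digraph. *J. Combin. Theory B*, 1981.

[16] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

## Appendix A: Proofs

### Proof of Lemma 2

Let $X$ be tight. Each tree rooted outside $X$ has a route that starts outside $X$ and ends inside it. Mark one hop of one such route that enters $X$. The marked hops have total weight $x(N-n(X))=z^-(X)$, so no other hop enters $X$.

A route therefore either never enters $X$, or starts outside, ends inside and enters exactly once. In both cases it crosses $X$ at most once. ∎

### Proof of Lemma 3

Since $z$ is a circulation, $z^-(X)$ is half the total of $z$ on the links crossing $X$. It is thus an undirected cut function. As $n$ is additive and nonnegative,

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),$$
$$f(X)+f(Y)\ge f(X\setminus Y)+f(Y\setminus X).$$

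Let $X,Y$ be tight. If $n(X\cap Y)\ge1$, the first inequality and $(\star)$ show that $X\cap Y$ and $X\cup Y$ are tight. Otherwise both differences contain compute nodes, and the second inequality shows that they are tight.

Say that two sets *overlap* if they are neither disjoint nor nested. Start with $\mathcal L=\{V\}$. Suppose a switch-to-switch link $e$ crosses a tight set $X$ but no member of $\mathcal L$. Such an $X$ can be found by the maxflows of §5.3, with $x$ in place of $k$.

Suppose $X$ overlaps some $Y\in\mathcal L$. If both ends of $e$ are in $Y$, then $e$ crosses $X\cap Y$ and $Y\setminus X$. If neither is, then $e$ crosses $X\cup Y$ and $X\setminus Y$. In either case, $e$ crosses a tight set $X'$ among these four.

We claim that $X'$ overlaps fewer members of $\mathcal L$ than $X$ does. It does not overlap $Y$. Now let $Z\in\mathcal L$ not overlap $X$. Since $Z$ does not overlap $Y$ either, it contains $X\cup Y$ or lies within one of the four regions determined by $X$ and $Y$. So $Z$ does not overlap $X'$, which proves the claim.

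Replace $X$ by $X'$ until no overlap remains, and add the result to $\mathcal L$. Each addition settles a new link, so there are at most $|E|$ additions. ∎

### Proof of Lemma 4

For nonempty $U\subseteq V_s$, call $v\in U$ *removable* if it is not a cut vertex of $G[U]$ and no route in $\mathcal P$ has consecutive switches $u,v,w$ all in $U$. We show that a removable switch exists.

Take a component $W$ of $G[U]$. If it is a single switch, that switch is removable. Otherwise let $B$ be an end block of $W$. Let $q$ be its cut vertex, or any vertex if $B=W$. Choose $v\in B\setminus\{q\}$ with $\varphi(v)$ farthest from $\varphi(q)$. Then $v$ is also farthest within all of $B$, it is not a cut vertex, and all its neighbours in $U$ lie in $B$.

In a tree, a point strictly inside a path is strictly closer to $\varphi(q)$ than at least one end of the path. Hence $v$ is not the middle of three consecutive switches in $U$, and it is removable.

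Starting from $U=V_s$, repeatedly delete any removable switch, and order the switches in reverse order of deletion. Each component stays connected until it vanishes, so this is an up\*/down\* order. The middle of three consecutive switches is never deleted before both others, so every route is legal. Testing removability does not require $\varphi$. ∎

### Proof of Theorem 5

A $k$-tree schedule of rate $x$ uses link $e$ at most $\lfloor kb_e/x\rfloor$ times. So the initial $z$ satisfies $(\star)$ with $k$ in place of $x$. It is symmetric, hence a circulation.

Subtracting $\gamma$ from $z_{uv}$ and $z_{vu}$ lowers $f(X)$ by $\gamma$ if $X$ separates $u$ and $v$, and leaves it unchanged otherwise. Step 2 therefore keeps $z$ integral, symmetric and $k$-feasible. After $u,v$ is processed, either $z_{uv}=0$ or the link crosses a tight set. Later steps never increase $f$, so that set stays tight.

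Step 3 thus succeeds, and its weighted loads are at most $b$. Take $\mathcal L$ from Lemma 3 for the final $z$. Every switch-to-switch hop crosses a member of $\mathcal L$. By Lemma 2, applied to the trees with unit weights, no route crosses a member twice.

Form a tree on $\mathcal L$ by joining each $X\ne V$, by a unit edge, to the smallest member properly containing it. Let $\varphi(v)$ be the smallest member containing $v$. The edge above $X$ lies between $\varphi(u)$ and $\varphi(v)$ exactly when $X$ separates $u$ and $v$.

For consecutive switches $u,v,w$ on a route, the tree paths from $\varphi(u)$ to $\varphi(v)$ and from $\varphi(v)$ to $\varphi(w)$ are therefore nontrivial and edge-disjoint. So Lemma 4 applies. Reversing the routes preserves both legality and the bandwidth constraints. ∎

### Proof of Theorem 6

We first symmetrize, as in [3, Lemma 3.6]. Replace each pair of trees by two pairs of half the weight, each consisting of one of the trees and its reversal. This averages the loads on opposite links, so it preserves feasibility. We may also shorten all routes to simple paths.

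The optimal rate is therefore the value of the finite linear program

$$\max\sum_F w_F\quad\text{subject to}\quad\sum_F w_F\,a_e(F)\le b_e,\quad w\ge0.$$

Here $F$ ranges over undirected routed trees with simple routes, and $a_e(F)$ counts the routes of $F$ that use the undirected link $e$.

Among the optimal solutions, choose one that minimizes $\sum_F w_F\sum_e a_e(F)$. Complementary slackness for this second program gives prices $\rho_e\ge0$ such that every $F$ with $w_F>0$ has minimum total length under $\ell_e=1+\rho_e$.

For distinct compute nodes $i,j$, let $\mu(i,j)$ be the least $D$ such that a chain of routes, each of length at most $D$, joins them. Then $\mu$ is an ultrametric. Also $\mu\le\operatorname{dist}_\ell$, because a shortest path decomposes into routes.

If $w_F>0$, a route of $F$ from $i$ to $j$ has length exactly $\mu(i,j)$. Indeed, if it were longer, some route of the chain would reconnect the two parts of $F-ij$ more cheaply.

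A finite ultrametric embeds isometrically in a metric tree $T$, its dendrogram. Let $\varphi:V_c\to T$ be this embedding. Extend $\varphi$ one switch at a time, maintaining

$$d_T(\varphi(u),\varphi(v))\le\operatorname{dist}_\ell(u,v).$$

To place a new switch $v$, consider the closed balls of radius $\operatorname{dist}_\ell(u,v)$ around the points $\varphi(u)$ already placed. They intersect pairwise by the triangle inequality. Pairwise intersecting subtrees have a common point, which we take as $\varphi(v)$.

For a route $v_0,\dots,v_r$ of a tree with positive weight,

$$\mu(v_0,v_r)\le\sum_{t=1}^r d_T(\varphi(v_{t-1}),\varphi(v_t))\le\sum_{t=1}^r\ell_{v_{t-1}v_t}=\mu(v_0,v_r).$$

Equality holds throughout, and all lengths are positive. The images are therefore distinct points in order along a path of $T$. Lemma 4 completes the proof. ∎

### Proof of Theorem 7

Condition $(\star)$ says that an auxiliary source, joined to each compute node with capacity $x^*$, can send $Nx^*$ units of flow to each compute node. Minimizing $\sum_e z_e$ over $x^*$-feasible $z\le b$ is thus a linear program of polynomial size. Take a rational optimum, clear the denominators of $z$ and $x^*$, apply Theorem 1, and scale back. This gives a schedule of rate $x^*$ with loads at most $z$.

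Take $\mathcal L$ from Lemma 3. Two switches are in the same *cell* if they belong to the same members of $\mathcal L$. Within a cell, the links with $z_e>0$ form an acyclic graph. Otherwise there would be a cycle that crosses no tight set, and we could lower $z$ slightly along it. Let $\tau$ be a topological numbering within each cell, and let $h(v)$ count the members of $\mathcal L$ containing $v$.

**(a)** Once a route has entered some $Y\in\mathcal L$, no later hop leaves a member $X$ of $\mathcal L$. To see this, note that the route stays in $Y$ by Lemma 2. A later hop leaving $X$ would go from $X\cap Y$ to $Y\setminus X$, so laminarity gives $X\subset Y$. The route would then both enter and leave $X$, contrary to Lemma 2.

Assign lane 2 to the first hop that enters a member of $\mathcal L$ and to all later hops. Assign lane 1 to the rest. Give a channel whose head is a switch $v$ the key

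$$(1,-h(v),\tau(v))\ \text{ in lane 1},\qquad (2,h(v),\tau(v))\ \text{ in lane 2}.$$

A lane-1 hop enters no member, so it does not increase $h$. A lane-2 hop other than the first leaves no member, so it does not decrease $h$. In either case, a switch-to-switch hop that preserves $h$ stays in a cell and increases $\tau$.

Keys therefore increase lexicographically along dependencies. Channels into compute nodes have no outgoing dependency, so there is no cycle.

**(b)** Take the tree on $\mathcal L$ and the map $\varphi$ from the proof of Theorem 5. Attach a new leaf at $\varphi(c)$ for each compute node $c$. Expand nodes of high degree to obtain a tree $T'$ of maximum degree three.

Every subtree containing $r\ge2$ compute leaves has a node, other than a compute leaf, whose removal leaves at most three branches with at most $r/2$ compute leaves each. Decompose $T'$ recursively at such nodes. There are at most $\lfloor\log_2N\rfloor$ levels.

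Give a route the lane $(d,a)$ if its endpoints are first separated at level $d$, with its source in branch $a\in\{1,2,3\}$. The subtrees at one level are disjoint. Within each, the $T'$-paths of lane $(d,a)$ run toward the removed node in branch $a$ and away from it in the other branches. So no edge of $T'$ is used in both directions by one lane.

By Lemma 2, a route enters or leaves $X\in\mathcal L$ only if its $T'$-path uses the edge above $X$ in the corresponding direction. Hence no member of $\mathcal L$ is both entered and left within one lane. A dependency cycle would lie in one lane and trace a closed walk on the switches. This walk could cross no member of $\mathcal L$, so it would lie in a cell, which is impossible.

For reduce-scatter, apply the result to the reversed topology, which has the same $x^*$, and reverse all routes. ∎

### Proof of Theorem 8

**(a)** Take $G_2$ and attach $N-2$ further compute nodes directly to node 2 by bidirectional links. Let $J_1,J_2$ be the junctions of corridor 1, in order of position. Every route leaving node 1 passes from $J_1$ to $J_2$, and every route reaching node 1 passes from $J_2$ to $J_1$. A schedule of positive rate has routes of both kinds, which form a dependency cycle in one lane.

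**(b)** Let the rate be $1-\varepsilon$, where $0\le\varepsilon\le1/(2N^4)$. We first show that every wire occurs as a route.

For $0\le t\le R$, let $X_{i,t}$ consist of node $i$ and the switches in the first $t$ junctions of its corridor. Only the wires ending at $i$ enter this set, each once, so $b^-(X_{i,t})=N-1$.

Every tree rooted elsewhere has one route ending at $i$. Mark that route's last hop into $X_{i,t}$. The marked hops have weight $(N-1)(1-\varepsilon)$. A route that crosses $X_{i,t}$ at least twice has an unmarked entering hop, so such routes have total weight at most $(N-1)\varepsilon$.

A route that is not a wire changes wires at some junction, say at position $t$ of corridor $i$. If it changes from the wire leaving $i$ to the wire reaching $i$, it crosses $X_{i,t-1}$ twice. If it makes the opposite change, it crosses $X_{i,t}$ twice. The routes that are not wires therefore have total weight at most $N(R+1)(N-1)\varepsilon$.

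The $N-1$ unit links into a compute node carry total load $(N-1)(1-\varepsilon)$. So the last link of each wire carries at least $1-(N-1)\varepsilon$. Since $N(R+1)+1\le2N^3$,

$$\bigl(N(R+1)+1\bigr)(N-1)\varepsilon<1.$$

Part of the load on each last link must therefore come from the wire itself.

For each wire, choose a lane in which it occurs. Let $A_i$ be the set of lanes chosen for the wires leaving $i$. The wires $P_{li}$ and $P_{ij}$ traverse the two junctions labelled $(j,l)$ in corridor $i$ in opposite orders, so their lanes differ. Thus, for all $l\ne i$, the lane of $P_{li}$ lies in $A_l\setminus A_i$.

The sets $A_1,\dots,A_N$ form an antichain of subsets of $\{1,\dots,L\}$. By Sperner's theorem, such an antichain has at most $\binom{L}{\lfloor L/2\rfloor}<2^L$ members. ∎

### Proof of Theorem 9

**The optimal rate is $g$.** Every compute node has exactly one link to each $Q_i$. Adding these links to $Q_i$ gives a tree. Reducing and broadcasting along each of these $g$ trees with weight 1 is feasible.

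Conversely, the links at a compute node have total bandwidth $2g$, counting both directions. Both trees of every pair use at least one of them. So the rate is at most $g$.

**Every optimal schedule uses every $Q_i$.** At rate $g$, the placed trees have total weight $2g$, and each has exactly one edge at every compute node. Its vertices at compute nodes are therefore leaves, and its vertices at switches form a subtree.

The private compute nodes force this subtree to have a vertex at each $a_r$ and $a'_r$. For each $t$, node $c_t$ forces a vertex at some $p_{i,t}$. So the subtree has at least $3M+1$ vertices and at least $3M$ edges.

The switch-to-switch links have total bandwidth $6Mg$, counting both directions. Hence all these links are saturated, and every subtree has exactly $3M$ edges. It consists of one vertex at each $a_r$ and $a'_r$, and one at $p_{i(t),t}$ for each $t$, for some types $i(0),\dots,i(M)$.

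Suppose $i(t-1)$ and $i(t)$ differ in bit $j$, and let $\beta=i(t)_j$. Then $c_{t,j,\beta}$ is adjacent to neither $p_{i(t-1),t-1}$ nor $p_{i(t),t}$, so the tree cannot reach it. Thus all $i(t)$ equal one type $i$. Since $Q_i$ is an induced path, the subtree is $Q_i$. Every type occurs, because its unit links are saturated.

**Consequence for lanes.** Suppose the schedule is deadlock-free with $L$ lanes. Restrict a topological order of its dependency graph to the $2ML=4mL$ channels on junction links, and call the result $\prec$.

A placed tree is directed toward or away from its root, so it divides $Q_i$ into at most two directed paths. One of them contains the first $m$ or the last $m$ junction links of $Q_i$.

Say that a permutation *fits* $\prec$ if its first or last $m$ junctions, traversed forward or backward, can be given channels that increase under $\prec$. Forward traversal uses the links $(a_r,a'_r)$, and backward traversal uses their reverses. We have shown that every $\pi_i$ fits $\prec$.

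**Choosing the permutations.** Fix any order $\prec$ and one of the four cases above. A set of $m$ junctions, with a lane for each, determines exactly one increasing sequence. So at most $\binom Mm L^m$ of the $\binom Mm m!$ sequences of $m$ distinct junctions can be made increasing. Since $m=6L$, a uniformly random permutation fits with probability at most

$$\frac{4L^m}{m!}\le4\left(\frac{eL}{m}\right)^m\le4\cdot2^{-m}\le2^{-m/2}.$$

Choose the $g=2m^2$ permutations independently. They all fit $\prec$ with probability at most $2^{-m^3}$. The number of orders is

$$(4mL)!\le(m^2)^{4mL}=2^{\frac43m^2\log_2m}<2^{m^3}.$$

By the union bound, there is a choice of permutations such that no single order is fitted by all of them. For that choice, no schedule of rate $g$ is deadlock-free with $L$ lanes. ∎
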